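# Undoing aliasing through spectral independence in linear dynamical systems: identifiability and sample size thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling a time series folds its high frequencies onto its low ones, and for Gaussian data this loss is usually permanent. We show that it can be reversed when the series is the effect of a generic mechanism. In the generative model behind the *Spectral Independence Criterion* (SIC), a Gaussian cause passes through a long, unknown random filter. We keep every $D$-th sample, with no anti-aliasing filter. If the power spectral density (PSD) of the cause is analytic, we prove that a single record of the effect reveals both $D$ and this PSD at the original sampling rate, up to an unavoidable finite symmetry.

We then determine how long the record must be. Every pair of inequivalent models has an explicit integer order $J$. If the impulse response spans $n$ observed samples, the two models can be told apart from $T\gg n^{1-1/(2J-1)}$ samples of the effect. For $T\ll n^{1-1/(2J-1)}$ their distributions merge in total variation, even when the subsampled cause is also observed. Every order occurs, so aliasing is undone through an infinite sequence of transitions, at $n^{2/3},n^{4/5},n^{6/7},\dots$

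## 1 Introduction

Causal interactions are often faster than the instruments that record them. After subsampling by a factor $D$, the power seen at one frequency is the sum of the powers at $D$ original frequencies, and a Gaussian series does not show how this sum was divided. The resulting identification problem is classical (Hansen and Sargent, 1983), and it can mislead Granger-type causal inference.

Existing remedies use additional structure. Gong et al. (2015) and Tank et al. (2019) identify vector autoregressions at the original time scale when the innovations are non-Gaussian and the subsampling factor is given. Plis et al. (2015) find the causal graphs compatible with an unknown factor, and Mlikota (2026) studies the latent frequency of autoregressive models. In signal processing, spectra are recovered below the Nyquist rate through designed nonuniform or multichannel sampling (Ariananda and Leus, 2012; Cohen and Eldar, 2014). Tropp et al. (2006) subsample the output of a random filter, as we do, but their filter is known and their input is sparse.

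Another source of information is the *Independence of Causal Mechanisms* (Janzing and Schölkopf, 2010). Shajarisales et al. (2015) formalized it for time series as SIC, which postulates that the gain of the mechanism is uncorrelated with the PSD of the cause. Besserve et al. (2021) studied SIC for random impulse responses and showed that it tolerates downsampling. They apply an ideal anti-aliasing filter first, so the high frequencies are discarded before any folding takes place.

We remove that filter and ask whether an independent mechanism can *undo* the folding. It can, because it multiplies the $D$ folded frequencies by nearly independent gains. SIC concerns the mean of the resulting sum, and the higher cumulants reveal the individual terms. To our knowledge, no earlier result recovers a nonparametric spectrum and the subsampling factor from one uniformly sampled Gaussian channel with an unknown filter.

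Sec. 2 introduces the model and Sec. 3 describes the aliased spectrum of the effect. Sec. 4 establishes what is identifiable and gives an estimator. Sec. 5 contains the main result, the sample size threshold for every pair of models. Proofs are in Appendix A.

## 2 Background and model description

### 2.1 Subsampling of stationary sequences

We write $\widehat a(\nu)=\sum_t a_te^{-2\pi\mathbf i\nu t}$, and $\langle\cdot\rangle$ for the integral over $[-1/2,1/2]$. Let $\mathbf X$ have autocovariance $C$ and PSD $S=\widehat C$. For an integer $D\ge1$, define the *aliases* and their power sums by

$$
w_k(\nu)=\frac1D\,S\Big(\frac{\nu+k}{D}\Big)\quad(0\le k<D),\qquad p_j(\nu)=\sum_{k}w_k(\nu)^j .
$$

The subsampled series $\widetilde X_t=X_{Dt}$ has PSD $S_{\tilde x\tilde x}=p_1$. Each $p_j$ is even and 1-periodic, with Fourier coefficients

$$
\mu_j(\ell)=\langle p_j\,e^{2\pi\mathbf i\ell\nu}\rangle=D^{1-j}C^{*j}(D\ell),\tag{1}
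$$

where $C^{*j}$ is the $j$-fold convolution of $C$.

### 2.2 Generative model

We use the Gaussian version of the spherically symmetric model of Besserve et al. (2021).

**Assumption 1 (Subsampled generic mechanism).** The cause $\mathbf X$ is a real, centered, stationary Gaussian process whose PSD $S$ is strictly positive and real analytic. The impulse response has $m=nD$ independent $\mathcal N(0,1/m)$ coefficients $b_0,\dots,b_{m-1}$, drawn once and independently of $\mathbf X$. The effect is $\mathbf Y=\mathbf b*\mathbf X$, and $\widetilde Y_t=Y_{Dt}$.

Analyticity means that $C$ decays exponentially. It holds for all stationary invertible ARMA processes.

We call $(D,S)$ a *model*. We write $\mathbb P_{D,S}$ for the law of the record $(\widetilde X_t,\widetilde Y_t)_{t=1}^T$, including the randomness of $\mathbf b$. The observer knows the duration $n$ of the response, in observed samples, but does not know $D$, $S$ or $\mathbf b$. Limits are taken as $n\to\infty$, with $T$ depending on $n$. For uniform statements we use the classes

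$$
\mathcal M_{d,B}=\big\{(D,S):\ D\le d,\ \ S\ge 1/B,\ \ |C(\tau)|\le Be^{-|\tau|/B}\text{ for all }\tau\big\}.
$$

Every model belongs to one of them.

## 3 Spectral independence under aliasing

Given the filter, the observed effect is Gaussian with PSD

$$
S_{\tilde y\tilde y}(\nu)=\sum_k w_k(\nu)\,\Big|\widehat b\Big(\frac{\nu+k}{D}\Big)\Big|^2 .
$$

SIC selects the direction with the larger Spectral Dependency Ratio, where $\rho_{\widetilde{\mathbf X}\to\widetilde{\mathbf Y}}=\langle S_{\tilde y\tilde y}\rangle/(\langle S_{\tilde x\tilde x}\rangle\langle S_{\tilde y\tilde y}/S_{\tilde x\tilde x}\rangle)$.

**Proposition 1 (Aliased spectrum of the effect).** *Let $E_0,\dots,E_{D-1}$ be independent exponential variables of mean one. For every bounded continuous $F$,*

$$
\big\langle F(\nu,S_{\tilde y\tilde y}(\nu))\big\rangle\longrightarrow\Big\langle\mathbb E\,F\Big(\nu,\sum_kw_k(\nu)E_k\Big)\Big\rangle\quad\text{in probability.}
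$$

*Moreover, $\rho_{\widetilde{\mathbf X}\to\widetilde{\mathbf Y}}=1+o_P(1)$ and $\rho_{\widetilde{\mathbf Y}\to\widetilde{\mathbf X}}\le1-1/D+o_P(1)$.*

SIC therefore needs no anti-aliasing filter. The limit variable is familiar in optics as a sum of independent speckle intensities (Goodman, 2007), and its $j$-th cumulant is $(j-1)!\,p_j(\nu)$. Thus the subsampled cause shows only $p_1$, while the fluctuations of the effect's spectrum carry every $p_j$.

Genericity is essential here. Any other PSD $S'$ would give the same effect through the tuned frequency response $\widehat b\sqrt{S/S'}$.

## 4 Identifiability results

### 4.1 Equivalent models

Two models are *equivalent* if $D=D'$ and $S'=S(\cdot+k/D)$ for an integer $k$. Then $C'(\tau)=\omega^\tau C(\tau)$ for some $\omega$ with $\omega^D=1$. If $C(1)\neq0$, this forces $\omega=\pm1$. In that case there is no ambiguity for odd $D$, and for even $D$ the only one is $X_t\mapsto(-1)^tX_t$.

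**Definition 1.** The *order* of a pair of models is $J=\min\{j\ge1:\ p_j\not\equiv p'_j\}$.

**Proposition 2 (Residual symmetry).** *Equivalent models satisfy $\mathbb P_{D,S}=\mathbb P_{D',S'}$ for all $n$ and $T$. For inequivalent models, $J\le D$ if $D=D'$, and $J\le\min(D,D')+1$ otherwise.*

### 4.2 Inference from a single record

We estimate $\mu_j(\ell)$ by averaging products of $2j$ samples whose times satisfy one additive relation and are far from all the others.

Let $e=(1,-1,\dots,1,-1)\in\mathbb Z^{2j}$ and $\mathcal E=\{-1,0,1\}^{2j}\setminus\{0,\pm e\}$. Fix a closed cube $\mathcal Q\subset(0,1/(2j))^{2j}$ of positive side, centered on the hyperplane $e^\perp$ and disjoint from $\epsilon^\perp$ for every $\epsilon\in\mathcal E$. Such a cube exists because these finitely many hyperplanes differ from $e^\perp$. Put

$$
\mathcal T=\{t\in\mathbb Z^{2j}:\ t/T\in\mathcal Q,\ e\cdot t=\ell\}.
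$$

To account for the finite length of the filter, let

$$
\lambda(\delta_1,\dots,\delta_r)=\Big(1-\tfrac1n\operatorname{diam}\{0,\ \delta_1,\ \delta_1+\delta_2,\ \dots,\ \delta_1+\dots+\delta_{r-1}\}\Big)_+ .
$$

Let $\Lambda(t)$ be the sum of $\lambda(t_{i_1}-t_{i'_1},\dots,t_{i_j}-t_{i'_j})$ over all orderings $(i_1,i_1',\dots,i_j,i_j')$ of $\{1,\dots,2j\}$ with $i_1=1$ and every $i_s$ odd. When $T=o(n)$, it tends to $j!(j-1)!$. The estimator is

$$
\mu_j^\star(\ell)=n^{j-1}\,\frac{\sum_{t\in\mathcal T}\widetilde Y_{t_1}\cdots\widetilde Y_{t_{2j}}}{\sum_{t\in\mathcal T}\Lambda(t)} .
$$

It uses neither $D$ nor the cause. If $T>n$, we apply it to the first $n$ samples.

**Theorem 1 (Estimation of the alias power sums).** *There are constants $T_0=T_0(j,\ell)$ and $\kappa=\kappa(j,\ell,d,B)$ such that, for all models in $\mathcal M_{d,B}$ and all $T_0\le T\le n$,*

$$
\mathbb E\big(\mu_j^\star(\ell)-\mu_j(\ell)\big)^2\le \kappa\,\frac{n^{2j-2}}{T^{2j-1}} .
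$$

Any almost surely nonzero, spherically symmetric impulse response is a scalar multiple of a Gaussian one. That scalar cancels in $\mu_j^\star(\ell)/\mu_1^\star(0)^j$. The consistency results below therefore extend to all such filters, with $S$ normalized to unit power.

## 5 Sample size thresholds

By Theorem 1, $p_j$ becomes visible once $T$ is much larger than

$$
T_j=n^{\,1-1/(2j-1)} .
$$

No procedure separates two models sooner than this.

**Theorem 2 (Threshold for every pair of models).** *Let $(D,S)$ and $(D',S')$ be inequivalent models of order $J$.*

*(i) If $T/T_J\to\infty$, a test based on the effect alone distinguishes them with error probabilities tending to zero.*

*(ii) If $J\ge2$ and $T\le T_J$, then, for a constant $\kappa$ depending only on the two models,*

$$
d_{\rm TV}\big(\mathbb P_{D,S},\mathbb P_{D',S'}\big)\le \kappa\,(T/T_J)^{J-1/2}+o(1).
$$

*In particular, if $T/T_J\to0$, no test based on both series does asymptotically better than guessing.*

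**Example.** Let $D=D'\ge2$ and $S(\nu)=1+\frac12\cos2\pi\nu$. The sum $\sum_k(1+\frac12\cos(\phi+2\pi k/D))^j$ retains only the harmonics of $\phi$ that are multiples of $D$. It is constant for $j<D$. For $j=D$ it is a constant plus a nonzero multiple of $\cos D\phi$. Hence $S$ and $S'(\nu)=1+\frac12\cos2\pi(D+1)\nu$ form a pair of order exactly $D$.

For odd $D$, the same holds with $S'(\nu)=1-\frac12\cos2\pi\nu$. Deciding whether this first-order moving average is low-pass or high-pass thus takes about $n^{4/5}$ samples for $D=3$ and $n^{8/9}$ for $D=5$. For even $D$ it is impossible.

We say that an estimator $(D^\star,S^\star)$ *recovers* a class of models if, for every $\varepsilon>0$ and uniformly over the class, the probability of

$$
D^\star=D\quad\text{and}\quad\min_k\|S^\star-S(\cdot+k/D)\|_\infty\le\varepsilon
$$

tends to one.

**Corollary 1 (Record length needed to undo aliasing).** *Let $d\ge2$. If $T/T_d\to\infty$, an estimator based on the effect alone recovers $\mathcal M_{d,B}$. If $T/T_d\to0$ and $B$ is large enough, no estimator does, even one that observes both series and is told $D$.*

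Since $T_d=o(n)$, a record much shorter than the impulse response is enough.

That the first unmatched moment governs sample complexity is a familiar principle, for instance in multi-reference alignment (Bandeira et al., 2020). An infinite sequence of transitions also occurs for Wishart matrices (Chételat and Wells, 2019). Here we have a single dependent record, whose law is already detectably non-Gaussian when $T\gg n^{2/3}$. For $J\ge3$, we therefore cannot compare the two models through a common Gaussian approximation. Instead, we join them by a path of multichannel systems along which $p_1,\dots,p_{J-1}$ stay exactly constant, and bound the speed of this path in total variation.

## 6 Discussion

An independent mechanism preserves information about its cause that direct subsampling of the cause destroys. SIC uses the first of the power sums $p_j$. Together they determine the original time scale and spectrum, and each becomes accessible at its own record length.

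Analyticity is what allows the unordered aliases to be reassembled into one function. We have also assumed a noiseless mechanism, a fixed factor $D$ and a known duration $n$. For the consistency results, knowledge of $n$ can be dropped when $n^{4/5}\ll T\ll n$ (Appendix A.3). The optimal error in the critical windows $T\asymp T_J$, and the optimal rate for estimating $S$ itself, are not determined here.

## Appendix A Proofs

The notation $\lesssim$ hides constants independent of $n$, $T$ and the path parameter $\theta$ introduced below.

### A.1 Proof of Proposition 1

We have $\mathbb E\,\widehat b(x)\overline{\widehat b(y)}\to0$ unless $x-y\in\mathbb Z$, and $\mathbb E\,\widehat b(x)\widehat b(y)\to0$ unless $x+y\in\mathbb Z$. So for almost every $(\nu,\nu')$, the $2D$ variables $\widehat b((\nu+k)/D)$ and $\widehat b((\nu'+k)/D)$ converge jointly to independent standard complex Gaussians. By dominated convergence, the mean of $\langle F(\nu,S_{\tilde y\tilde y})\rangle$ has the stated limit and its variance tends to zero.

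The second moments of $S_{\tilde y\tilde y}(\nu)$ are uniformly bounded, so truncation extends this to $F$ of linear growth. Hence $\langle S_{\tilde y\tilde y}\rangle\to\langle p_1\rangle$ and $\langle S_{\tilde y\tilde y}/p_1\rangle\to1$, which gives the forward ratio.

The function $x\mapsto\mathbb E(\sum_k x_kE_k)^{-1}$ is convex and symmetric on the probability simplex. It is therefore at least its value at the center, $D/(D-1)$, read as $\infty$ for $D=1$. Applying the first statement to truncations of $F(\nu,y)=p_1(\nu)/y$, and using monotone convergence, gives the backward bound. ∎

### A.2 Proof of Proposition 2

Let $\beta=\sqrt m\,\mathbf b$ and $z=(u,v)\in\mathbb R^T\times\mathbb R^T$. Given $\beta$, the variable $\sum_t(u_t\widetilde Y_t+v_t\widetilde X_t)$ is centered Gaussian with variance

$$
\sigma^2+2g^\top\beta+\beta^\top A\beta,\tag{2}
$$

where $\sigma^2=\sum_{t,s}v_tv_sC(D(t-s))$ and

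$$
g_a=m^{-1/2}\sum_{t,s}u_tv_sC(D(t-s)-a),\qquad A_{aa'}=m^{-1}\sum_{t,s}u_tu_sC(D(t-s)-a+a').
$$

Integrating over $\beta$, the characteristic function of the record is

$$
\det(I+A)^{-1/2}\exp\big(-\tfrac12\sigma^2+\tfrac12g^*(I+A)^{-1}g\big).
$$

Passing to an equivalent model keeps $\sigma^2$ and replaces $(g,A)$ by $(\Omega g,\Omega A\Omega^*)$, where $\Omega=\operatorname{diag}(\omega^{-a})$ is unitary. The characteristic function is unchanged.

If $D<D'$, the elementary symmetric polynomial of degree $D+1$ is zero for the aliases of the first model and positive for those of the second. Newton's identities give $J\le D+1$.

If $D=D'$ and $p_j=p_j'$ for all $j\le D$, the same identities show that the two multisets of aliases agree at every frequency. Thus $\prod_{k<D}(S'(x)-S(x+k/D))$ vanishes identically. By analyticity, so does one of its factors, and the models are equivalent. ∎

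### A.3 Proof of Theorem 1

**Step 1: moments.** Apply Wick's formula separately to $\mathbf b$ and $\mathbf X$ in $\mathbb E\prod_i\widetilde Y_{t_i}$. This gives a sum over *diagrams*, each consisting of two perfect matchings of the indices. A diagram splits into alternating cycles, and its value is the product of their values.

Consider a cycle $(i_1,i_1',\dots,i_r,i_r')$ in which $\mathbf X$ pairs $i_s$ with $i_s'$, and $\mathbf b$ pairs $i_s'$ with $i_{s+1}$, cyclically. Set $\delta_s=t_{i_s}-t_{i_s'}$ and $L=\sum_s\delta_s=\epsilon\cdot t$. The *sign vector* $\epsilon$ has entries $\pm1$ on the cycle and $0$ elsewhere. The value of the cycle is

$$
\Gamma(\delta)=m^{-r}\sum_{a\in\{0,\dots,m-1\}^r}\ \prod_{s=1}^rC(D\delta_s-a_s+a_{s+1}),\qquad a_{r+1}=a_1 .
$$

The arguments $x_s=D\delta_s-a_s+a_{s+1}$ sum to $DL$. Given such an $x$, the vector $a$ is determined by $a_1$. The number of admissible $a_1$ is at most $m$, and differs from $m\lambda(\delta)$ by at most $\sum_s|x_s|$. By (1) and the exponential decay of $C$, there is $\eta>0$ such that

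$$
\Gamma(\delta)=n^{1-r}\big(\lambda(\delta)\mu_r(L)+O(1/n)\big),\qquad|\Gamma(\delta)|\lesssim n^{1-r}e^{-\eta|L|},\tag{3}
$$

uniformly over $\mathcal M_{d,B}$.

**Step 2: bias.** For $T\ge T_0$ we have $|\mathcal T|\asymp T^{2j-1}$. On $\mathcal T$, every $\lambda$ occurring in $\Lambda(t)$ is at least $1/2$, since $\sum_s|\delta_s|\le T/2\le n/2$. Also $|\epsilon\cdot t|\gtrsim T$ for all $\epsilon\in\mathcal E$.

The diagrams consisting of one cycle with sign vector $\pm e$ correspond exactly to the orderings that define $\Lambda$. Every other diagram has a cycle with sign vector in $\mathcal E$. By (3), the bias is $O(1/n+n^{j-1}e^{-\eta'T})$ for some $\eta'>0$. Its square is $O(n^{2j-2}T^{1-2j})$, because $T\le n$.

**Step 3: variance.** Expand the second moment of $\sum_{t\in\mathcal T}\prod_i\widetilde Y_{t_i}$ over diagrams on the $4j$ indices of $(t,t')\in\mathcal T^2$. The diagrams in which no cycle meets both $t$ and $t'$ add up to the squared mean.

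Take any other diagram, with $q\le2j$ cycles. Their sign vectors have disjoint supports. On a cycle meeting both tuples, a vector in their span is either identically zero or nowhere zero. Hence $(e,0)$ is not in this span. Prescribing the $q$ values of $L$ together with $e\cdot t=\ell$ thus imposes $q+1$ independent linear constraints, leaving at most $T^{4j-q-1}$ pairs $(t,t')$.

Summing (3) over the values of $L$ bounds the contribution of this diagram by a constant times

$$
n^{q-2j}\,T^{4j-q-1}=T^{2j-1}(T/n)^{2j-q}\le T^{2j-1}.
$$

Multiplying by $n^{2j-2}/(\sum_t\Lambda(t))^2\asymp n^{2j-2}T^{2-4j}$ finishes the proof. ∎

**Unknown duration.** Let $G_T$ be the plain average of $\prod_i\widetilde Y_{t_i}$ over $\mathcal T$ for $j=2$, $\ell=0$, and suppose $n^{4/5}\ll T\ll n$. The steps above give

$$
nG_T=\mu_2(0)(2-a_T/n)+O_P(nT^{-3/2}),
$$

where $a_T$ is the average of $|t_1-t_2|+|t_1-t_4|$ over $\mathcal T$. Here $a_T\sim aT$ for a known $a>0$, and the error is $o_P(T/n)$. So $1-G_T/G_{\lfloor T/2\rfloor}=(1+o_P(1))\,aT/(4n)$, which estimates $n$ with vanishing relative error. Substituting this estimate changes each $\mu_j^\star(\ell)$ by a factor $1+o_P(1)$.

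### A.4 Proof of Theorem 2

For (i), choose $\ell$ with $\mu_J(\ell)\ne\mu_J'(\ell)$, and apply Theorem 1 and Chebyshev's inequality.

For (ii), assume $J\ge2$ and $T\le T_J$. Put $d=\max(D,D')$ and $\varrho=T\log n/n$. We take $n$ large enough that $\varrho\le1$.

#### A.4.1 A path between the two models

A *configuration* assigns to each $\nu\in(0,1/2)$ a unitary $d\times d$ matrix $U(\nu)$ and a vector $w(\nu)\in[0,\infty)^d$ with $\sum_kw_k=p_1$. We extend it to negative frequencies by complex conjugation. Put

$$
M=U\operatorname{diag}(w)U^*,\qquad c=Uw .
$$

Then

$$
\operatorname{tr}M^j=c^*M^{j-2}c=\sum_kw_k^j\qquad(j\ge2).\tag{4}
$$

The matrix

$$
\begin{pmatrix}M&c\\c^*&p_1\end{pmatrix}=\begin{pmatrix}U\\\mathbf 1^\top\end{pmatrix}\operatorname{diag}(w)\begin{pmatrix}U\\\mathbf 1^\top\end{pmatrix}^{*}
$$

is positive semidefinite. It is the spectral density of a real stationary Gaussian process $(V_t,\widetilde X_t)\in\mathbb R^d\times\mathbb R$, with the convention $\mathbb E\,V_tV_s^\top=\langle Me^{2\pi\mathbf i(t-s)\nu}\rangle$. Given an independent standard Gaussian vector $\beta=(\beta_0,\dots,\beta_{n-1})\in(\mathbb R^d)^n$, define

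$$
\widetilde Y_t=n^{-1/2}\sum_{k=0}^{n-1}\beta_k^\top V_{t-k}.
$$

The model $(D,S)$ has this form. Take $V_{t,a}=D^{-1/2}X_{Dt-a}$ and $\beta_{k,a}=\sqrt m\,b_{Dk+a}$ for $0\le a<D$. Then $w$ is the vector of aliases and $U_{ak}=D^{-1/2}e^{-2\pi\mathbf ia(\nu+k)/D}$. If $D<d$, pad $w$ with zeros and $U$ with an identity block. Finally, sort $w$ in decreasing order and permute the columns of $U$ accordingly. Do the same for $(D',S')$.

The first lemma is a version, for nonnegative vectors, of the connectedness of Vandermonde varieties (Arnold, 1986; Givental, 1987; Kostov, 1989). We include a proof.

**Lemma 1.** *For $r\ge1$, every nonempty set $\mathcal V=\{w_1\ge\dots\ge w_d\ge0:\ \sum_kw_k^j=y_j\text{ for }1\le j\le r\}$ is connected.*

*Proof.* For $r\ge d$ it is a point. We use downward induction on $r$, and write $h(w)=\sum_kw_k^{r+1}$. We first show that every local maximum of $h$ on $\mathcal V$ is global.

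Let $w,w'\in\mathcal V$ with $h(w')>h(w)$. For $x>0$, let $N(x)=\#\{k:w_k>x\}$, define $N'$ likewise, and put $\Delta=N'-N$. Since $\sum_kw_k^j=j\int_0^\infty x^{j-1}N(x)\,dx$, the step function $\Delta$ is orthogonal to all polynomials of degree less than $r$, and $\int x^r\Delta>0$.

It follows that $\Delta$ changes sign at least $r$ times. If it does so exactly $r$ times, integrating against the monic polynomial vanishing at the changes shows that its rightmost sign is positive. In either case there are points $x_1>\dots>x_{r+1}>0$, none an entry of $w$, with $(-1)^{i-1}\Delta(x_i)\ge1$.

For odd $i\le r$,

$$
N(x_{i+1})\ge N'(x_{i+1})+1\ge N'(x_i)+1\ge N(x_i)+2,
$$

so we can select two entries of $w$ in $(x_{i+1},x_i)$. If $r+1$ is odd, then $N(x_{r+1})<d$, and we also select one entry in $[0,x_{r+1})$. Let $\Pi$ be the monic polynomial whose roots are these $r+1$ entries. An even number of them lie to the right of each $x_i$, so $\Pi(x_i)>0$.

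For small $\eta>0$, the polynomial $\Pi-\eta$ is positive at every $x_i$ and negative at the selected entries. It therefore has $r+1$ positive roots, which tend to those of $\Pi$ as $\eta\to0$. Replace the selected entries by these roots and sort. By Newton's identities, the first $r$ power sums are unchanged and $h$ increases by $(r+1)\eta$. Thus $w$ is not a local maximum.

The compact semialgebraic set $\mathcal V$ has finitely many components. Each contains a local, hence global, maximizer of $h$. The set of global maximizers is connected by the induction hypothesis, so there is only one component. ∎

**Lemma 2.** *The two models are joined by configurations $(U_\theta,w_\theta)$, $0\le\theta\le1$, such that:*

*(a) $\sum_kw_{\theta,k}^j=p_j$ for all $j<J$;*

*(b) all entries are Lipschitz in $\theta$, uniformly in $\nu$;*

*(c) all entries, and their right derivatives in $\theta$, are bounded and of bounded variation in $\nu$, uniformly in $\theta$.*

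*Proof.* We use three standard results.

- *Hardt triviality.* The image of a continuous semialgebraic map splits into finitely many semialgebraic sets, over each of which the map is semialgebraically homeomorphic to the projection of a product (Bochnak et al., 1998, Theorem 9.3.2).
- *Triangulation.* A compact semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex (ibid., Theorem 9.2.1).
- *Uniform monotonicity.* The structure $\mathbb R_{\rm an}$, generated by semialgebraic sets and analytic functions restricted to compact boxes, is o-minimal. Hence the members of a definable family of functions of one variable have a uniformly bounded number of monotone pieces (van den Dries, 1986; 1998, Chapter 3).

On the compact set $\mathrm U(d)\times\{w_1\ge\dots\ge w_d\ge0:\sum_kw_k\le\max p_1\}$, consider $\Phi(U,w)=(\sum_kw_k^j)_{1\le j<J}$. Its fibers are connected, by Lemma 1 and the connectedness of $\mathrm U(d)$.

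In a finite connected complex, any two points can be joined by a piecewise linear path that depends semialgebraically on them. Indeed, move each point to a designated vertex of its open simplex, and join these vertices by a designated edge path. Transport these paths through the triangulations and trivializations. This gives a semialgebraic map $\gamma(\theta,x,x')$, defined when $\Phi(x)=\Phi(x')$, which is continuous in $\theta$ and joins $x$ to $x'$ inside their fiber. Continuity in $(x,x')$ is not needed.

Let $s(\theta)$ be $\theta$ plus the sum of the total variations of the real coordinates of $\gamma$ on $[0,\theta]$. By uniform monotonicity, these variations are attained by partitions of bounded size. So $s$ is bounded and semialgebraic in $(\theta,x,x')$. It is also continuous and strictly increasing in $\theta$. Reparametrizing by $s(\theta)/s(1)$ makes $\gamma$ uniformly Lipschitz in $\theta$.

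Now substitute the two configurations for $x$ and $x'$. They lie in the same fiber at every $\nu$, and they are definable in $\mathbb R_{\rm an}$ because $S$ and $S'$ are analytic. This gives (a) and (b). The resulting entries and their right derivatives are bounded definable functions of $(\theta,\nu)$. Uniform monotonicity in $\nu$ gives (c). ∎

From now on, a dot denotes the right derivative in $\theta$.

#### A.4.2 The conditional covariance

We identify a bounded scalar or matrix function $F$ with the operator on square-summable sequences whose $(k,l)$ entry is $\langle Fe^{-2\pi\mathbf i(k-l)\nu}\rangle$. Products and adjoints are preserved, and the operator norm is $\|F\|_\infty$. Let $P$ be the projection onto the indices $0,\dots,n-1$.

Given $\beta$, the record is Gaussian with a covariance matrix $\Sigma=\Sigma_\theta(\beta)$. For $z=(u,v)$, the quadratic form $z^\top\Sigma z$ is again (2), now with

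$$
A=n^{-1}PfMP,\qquad g=n^{-1/2}Pc\chi,\qquad f=|\widehat u|^2,\qquad\chi_k=\sum_su_{s+k}v_s .
$$

The map $v\mapsto\chi$ has norm at most $\|f\|_\infty^{1/2}$. Consequently,

$$
\|A\|,\|\dot A\|\lesssim\|f\|_\infty/n,\qquad|g|^2,|\dot g|^2\lesssim|v|^2\|f\|_\infty/n.\tag{5}
$$

Neither $\sigma^2=\langle|\widehat v|^2p_1\rangle$ nor $\operatorname{tr}A=\langle fp_1\rangle$ depends on $\theta$.

**Lemma 3.** *Let $\lambda_0=\min(1,\frac12\min p_1)$. For every $k$, we have $\Sigma\succeq\lambda_0I$ with probability $1-O(n^{-k})$, uniformly in $\theta$.*

*Proof.* The matrix $\mathbb E\Sigma$ is block diagonal, with two Toeplitz blocks of symbol $p_1$. So $\mathbb E\Sigma\succeq2\lambda_0I$.

Each block of $\Sigma-\mathbb E\Sigma$ is a Toeplitz matrix $(\xi_{t-s})$. By embedding it in a circulant matrix, its norm is at most the maximum of $|\sum_{|h|<T}\xi_he^{2\pi\mathbf ihx}|$ over $2T$ values of $x$.

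Put $F_x(\nu)=\sum_{|h|<T}e^{2\pi\mathbf ih(\nu+x)}$, so that $\langle|F_x|^2\rangle\le2T$. For the effect block, the sum is the centered version of $n^{-1}\beta^\top PF_xMP\beta$. Its variance is at most $2n^{-2}\|PF_xMP\|_{\rm HS}^2\lesssim T/n$. For a cross block, it is a linear form in $\beta$ with variance at most $n^{-1}\langle|F_xc|^2\rangle\lesssim T/n$. The cause block is deterministic.

Gaussian polynomials of degree at most two satisfy $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10). Markov's inequality and a union bound give a failure probability $O(T(T/n)^{q/2})$ for every fixed $q$. Since $T/n\le n^{-1/(2J-1)}$, this proves the claim. ∎

#### A.4.3 Cumulants along the path

For a real polynomial $Q(z)=\sum_\alpha q_\alpha z^\alpha$, put $\|Q\|_{\mathcal H}^2=\sum_\alpha\alpha!\,q_\alpha^2$. This is the squared Gaussian $L^2$ norm of $\sum_\alpha q_\alpha H_\alpha$, where the $H_\alpha$ are the Hermite polynomials. We use three standard properties.

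**(H1)** If $Q$ is homogeneous and $z$ is standard Gaussian, then $\|Q\|_{\mathcal H}^2\le\mathbb E\,Q(z)^2$. Indeed, $\sum_\alpha q_\alpha H_\alpha$ is the top component of the Hermite expansion of $Q$.

**(H2)** If $Q=\sum q_{i_1\dots i_k}z_{i_1}\cdots z_{i_k}$, then $\|Q\|_{\mathcal H}^2\le k!\sum q_{i_1\dots i_k}^2$ by Cauchy–Schwarz, with equality for a symmetric array.

**(H3)** If $\deg Q\le k$ and $\Sigma\succeq\eta I$ with $0<\eta\le1$, then $Q(z)e^{-z^\top\Sigma z/2}$ is the Fourier transform of a function with $L^1$ norm at most $\eta^{-k/2}\|Q\|_{\mathcal H}$. For $\Sigma=I$, this function is the Gaussian density times $\sum_\alpha(-\mathbf i)^{|\alpha|}q_\alpha H_\alpha$, and Cauchy–Schwarz applies. In general, change variables by $\Sigma^{-1/2}$ and apply the equality case of (H2) to each homogeneous part.

For standard Gaussian $u$, we also have the Salem–Zygmund bound

$$
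\mathbb E\,(\|f\|_\infty/n)^k\lesssim\varrho^k\qquad\text{for each fixed }k.\tag{6}
$$

It holds because Bernstein's inequality bounds $\|\widehat u\|_\infty$ by twice the maximum of $|\widehat u|$ over $O(T)$ points, and at each point $\widehat u$ is Gaussian with variance $T$.

The next two lemmas follow the usual approach to Toeplitz traces through Hankel operators (Widom, 1976). We write $\|\cdot\|_1$ for the trace norm.

**Lemma 4.** *If a scalar function $F$ has total variation $\operatorname{var}(F)$ on the circle, then $\|FP-PF\|_1\lesssim\operatorname{var}(F)\log n$.*

*Proof.* The commutator equals $(I-P)FP-PF(I-P)$ and consists of four blocks. After reindexing and possibly transposing, each has as its $(a,a')$ entry the Fourier coefficient of $F$ at $\pm(a+a'+1)$, where $a\ge0$ and $0\le a'<n$.

The coefficient at $k\ne0$ is $(2\pi\mathbf ik)^{-1}\int e^{-2\pi\mathbf ik\nu}dF(\nu)$. So each block is an integral, against $\pm dF/(2\pi\mathbf i)$, of the matrix $H=(1/(a+a'+1))$ multiplied on both sides by diagonal unitaries. Writing $H_{aa'}=\int_0^1x^ax^{a'}dx$ expresses $H$ as an integral of rank-one matrices. Hence

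$$
\|H\|_1\le\int_0^1(1-x)^{-1/2}\min\big(n,(1-x)^{-1}\big)^{1/2}dx=2+\log n.\qquad∎
$$

For $j\ge2$, define

$$
K_j(z)=\tfrac1j\operatorname{tr}A^j+g^\top A^{j-2}g .
$$

This is a homogeneous polynomial of degree $2j$, proportional to the cumulant of that order of the record.

**Lemma 5.** *For each fixed $j\ge2$,*

$$
\|\dot K_j\|_{\mathcal H}\lesssim\mathbf 1_{\{j\ge J\}}\,n^{1-j}T^{j-1/2}+\varrho\log n .
$$

*Proof.* We have

$$
K_j=\frac1{jn^j}\operatorname{tr}(PfM)^j+\frac1{n^{j-1}}\,\chi^\top c^*P(fMP)^{j-2}c\,\chi .
$$

Move the factors $c^*$ and $M$ to the right, keeping their relative order. They commute with the scalar $f$, and each passage through $P$ creates a term containing a commutator. By (4), the term without commutators is

$$
K_j^0=\frac1{jn^j}\operatorname{tr}\big((Pf)^jq\big)+\frac1{n^{j-1}}\,\chi^\top P(fP)^{j-2}q\,\chi,\qquad q=\sum_kw_{\theta,k}^j,
$$

where the operators now act on scalar sequences.

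*The commutator terms.* All these expressions are polynomials in finitely many Fourier coefficients, so Lemma 2(b) allows us to differentiate them by the product rule. Then $\dot K_j-\dot K_j^0$ is a fixed linear combination of terms $n^{-j}\operatorname{tr}W$ and $n^{1-j}\chi^\top W'\chi$. The products $W$ and $W'$ contain $j$ and $j-2$ factors $f$, respectively. Each also contains one commutator of $P$ with $M$, $c^*$ or a derivative of these. All remaining factors are bounded.

By Lemmas 2(c) and 4, $\|W\|_1\lesssim\|f\|_\infty^j\log n$. Likewise, $\chi^\top W'\chi$ is a quadratic form in $v$ with trace norm $\lesssim\|f\|_\infty^{j-1}\log n$. By the singular value decomposition, the Gaussian $L^2$ norm of a quadratic form is at most $\sqrt3$ times its trace norm. So (H1) and (6) give

$$
\|\dot K_j-\dot K_j^0\|_{\mathcal H}\lesssim(\varrho^j+\varrho^{j-1})\log n\lesssim\varrho\log n .
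$$

*The main term.* If $j<J$, then $\dot q=0$ by Lemma 2(a). Otherwise, expand $\chi$ and $f=\sum_{t,s}u_tu_se^{2\pi\mathbf i(t-s)\nu}$ into monomials. The exponentials are shift operators. A product of shifts and at least one $P$ is a single shift composed with a projection onto at most $n$ indices.

Hence, in either part of $\dot K_j^0$, the coefficient of an ordered monomial is bounded by $n^{1-j}$ times the modulus of one Fourier coefficient of $\dot q$. That coefficient is taken at a signed sum of the $2j$ indices. By (H2) and Parseval's identity,

$$
\|\dot K_j^0\|_{\mathcal H}^2\lesssim n^{2-2j}\,T^{2j-1}\langle\dot q^2\rangle\lesssim n^{2-2j}\,T^{2j-1}.\qquad∎
$$

#### A.4.4 From cumulants to total variation

**Step 1: an exact finite expansion.** The characteristic function $\varphi_\theta(z)=\mathbb E_\beta\,e^{-z^\top\Sigma z/2}$ is Lipschitz in $\theta$, and

$$
\dot\varphi_\theta(z)=-\tfrac12\,\mathbb E_\beta\big[(2\dot g^\top\beta+\beta^\top\dot A\beta)\,e^{-z^\top\Sigma z/2}\big].
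$$

Tilt the law of $\beta$ by the weight $e^{-z^\top\Sigma z/2}$. By (2), the tilted law is $\mathcal N(-Rg,R)$, with $R=(I+A)^{-1}$.

Fix $r=2J+1$. Put $R_k=\sum_{i=0}^{k-1}(-A)^i$, so that $R=R_k+(-A)^kR$, and let

$$
\zeta=-R_rg+(-A)^r\beta .
$$

Under the tilted law, $\zeta$ has the same mean as $\beta$, and its covariance is $A^{2r}R=R-R_{2r}$. Therefore

$$
\dot\varphi_\theta(z)=-\tfrac12\,\mathbb E_\beta\big[\Psi(z)\,e^{-z^\top\Sigma z/2}\big],\qquad\Psi=\operatorname{tr}(\dot AR_{2r})+2\dot g^\top\zeta+\zeta^\top\dot A\zeta.\tag{7}
$$

For fixed $\beta$, the function $\Psi$ is a polynomial in $z$ of degree at most $4r+2$.

**Step 2: the size of $\Psi$.** Both $A$ and $g$ are quadratic in $z$. The part of $\Psi$ of degree two is $\operatorname{tr}\dot A=0$. For $2\le j\le r$, its part of degree $2j$ is

$$
(-1)^{j-1}\Big(\operatorname{tr}(\dot AA^{j-1})+2\dot g^\top A^{j-2}g+\sum_{i+i'=j-3}g^\top A^i\dot AA^{i'}g\Big)=(-1)^{j-1}\dot K_j .
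$$

Every remaining term is homogeneous in $z$ and contains a product of at least $r-1$ factors $A$ or $\dot A$. This product is either inside a trace or between two vectors from $\{g,\dot g,\beta\}$. By (5), (6) and (H1), such a term has norm $\lesssim(n+|\beta|^2)\varrho^{r-1}$. Our choice of $r$ gives

$$
n\varrho^{r-1}\le n^{-1/(2J-1)}(\log n)^{2J}\longrightarrow0 .
$$

Also $\varrho\log n\to0$, and $n^{1-j}T^{j-1/2}$ is nonincreasing in $j$. Lemma 5 now yields, uniformly in $\theta$,

$$
\big(\mathbb E_\beta\|\Psi\|_{\mathcal H}^2\big)^{1/2}\lesssim n^{1-J}T^{J-1/2}+o(1)=(T/T_J)^{J-1/2}+o(1).\tag{8}
$$

**Step 3: conclusion.** Add independent $\mathcal N(0,I/n)$ noise to the record, and call the resulting density $h_\theta$. This replaces $\Sigma$ by $\Sigma+I/n$ in the exponential of (7). Integrate (7) over $\theta$ and apply (H3) for each $(\theta,\beta)$. Fubini's theorem and uniqueness of Fourier transforms give

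$$
\|h_1-h_0\|_{L^1}\le\frac12\int_0^1\mathbb E_\beta\Big[\|\Psi\|_{\mathcal H}\big(\lambda_0^{-2r-1}+n^{2r+1}\mathbf 1_{\{\Sigma\not\succeq\lambda_0I\}}\big)\Big]d\theta .
$$

By Cauchy–Schwarz, Lemma 3 and (8), this is $\lesssim(T/T_J)^{J-1/2}+o(1)$.

It remains to remove the noise. When $\Sigma\succeq\lambda_0I$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma+I/n)$ from $\mathcal N(0,\Sigma)$ is at most $T/(2\lambda_0^2n^2)$. By Pinsker's inequality and Lemma 3, the noise changes each endpoint law by $o(1)$ in total variation. This proves (ii). ∎

### A.5 Proof of Corollary 1

On arrays indexed by $1\le j\le d$ and $\ell\ge0$, use the metric

$$
\Delta(\mu,\mu')=\sum_{j,\ell}2^{-\ell}\min\big(1,|\mu_j(\ell)-\mu_j'(\ell)|\big).
$$

Set $\mu_j^\star(\ell)=0$ when $\min(T,n)<T_0(j,\ell)$. If $T/T_d\to\infty$, Theorem 1 gives $\mathbb E\,\Delta(\mu^\star,\mu)\to0$, uniformly over $\mathcal M_{d,B}$.

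This class is compact for the discrete topology on $D$ and the uniform norm on $S$, and the array $\mu$ depends continuously on the model. Enumerate a countable dense subset. Let $(D^\star,S^\star)$ be its first element whose array minimizes the distance to $\mu^\star$ up to $1/n$. By the triangle inequality, this array approaches the true one in probability, uniformly over the class.

By Proposition 2, two models in the class with the same array are equivalent. By compactness, for every $\varepsilon>0$, the distance $\Delta$ is therefore bounded away from zero on the pairs with $D\neq D'$ or $\min_k\|S'-S(\cdot+k/D)\|_\infty\ge\varepsilon$. Hence the estimator recovers the class.

Conversely, for large $B$ the class contains the pair of order $d$ from the Example, with $D=D'=d$. An estimator recovering the class would distinguish these two inequivalent models with vanishing error. When $T/T_d\to0$, this contradicts Theorem 2(ii). ∎
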